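# The Price of Private Critics in Decentralized Actor–Critic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized actor–critic learning in which agents exchange policy parameters but keep their nonlinear critics private. Existing guarantees for such methods need every agent's own value function to be well approximated, although the policy gradient involves only the team value function. We determine what is achievable when only the latter is representable. For critics of total weight $W$, the optimal error floor is zero with a shared critic, $\tilde\Theta(W^{-1/2})$ with two private critics, and $\Theta(1/\log W)$ with three or more. For $N\ge3$ critics of width $m$, the optimal value error is $\Theta(1/\log(Nm))$, against $O(m^{-1/2})$ for a shared critic. The logarithmic rates are attained by a temporal-difference rule that averages over geometrically spaced regularization strengths. Projection onto a weight ball, in contrast, leaves a constant floor at every radius.

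## I. Introduction

In cooperative multi-agent reinforcement learning (MARL), networked agents maximize the average of their local rewards. The local rewards can be far more complicated than their average. For example, payments between agents may depend on the state in an intricate way and still cancel in the team objective.

### A. Background on Value Function Approximation

An actor–critic method estimates the policy gradient from a learned value function, usually trained by temporal-difference (TD) learning. With fixed linear features, the TD solution is linear in the reward. A neural critic adapts its features to its target. This gives much better approximation rates [6], [7], but the fitted function is no longer linear in the reward.

### B. Private Critics in Decentralized Learning

Most decentralized methods run consensus on the critic [2]–[4]. Ren, Bastianello, Parisini and Malikopoulos [1] remove this step. Each agent trains a neural critic on its own reward, and a local-training ADMM scheme (LT-ADMM) synchronizes only the policies.

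The error bound in [1] contains the network's approximation error, and its proof applies that quantity to each local value function. The averaged actor, however, depends only on the average of the critics. This suggests a question: *is it enough that the team value function be representable?*

For a common set of linear features the answer is yes, by superposition. To our knowledge, the question has not been posed for nonlinear critics.

### C. Overview of This Work

We show that team representability suffices, at an exponential price that begins with the third agent.

- *A multiscale private critic:* For any base class of networks, averaging $M$ regularized fits makes the local errors cancel up to $O(1/M)$, however large each of them is.
- *Matching lower bounds:* For $N\ge3$, no private critic rule improves on the resulting logarithmic rate, in weight or in width.
- *A threshold in the number of agents:* Two agents attain a polynomial rate, which we determine up to a logarithmic factor.
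- *The role of the norm:* In the uniform norm used in [1], the error does not vanish at all.

### D. Comparison with the State of the Art

Table I lists the closest guarantees. The analyses in [3], [4] need to approximate only a team quantity, but they exchange critic parameters. The analyses in [1], [5] train private critics, but they pay for the approximation error of each local target. Zhang et al. [4] note that consensus and nonlinear approximation do not commute. Our results quantify the unavoidable part of this discrepancy.

**Table I. Approximation requirements.**

| Ref. | Critic | Critic parameters exchanged | Function to be approximated |
|---|---|---|---|
| [3] | linear | yes | team value |
| [4] | deep | yes | team action-value |
| [5] | deep | no | every local action-value |
| [1] | deep | no | every local value |
| this work | any base class | no | team value |

Our tools have precedents. Regularized TD fixed points appear in [8], [9], and the sparsification step is Maurey's argument (see [6]). Nearly additive maps at logarithmic distance from linear ones are classical in the theory of twisted Hilbert spaces. Our critic is a relative of the Kalton–Peck map [11] and of its real-interpolation version [12]. Our lower bound adapts the doubling argument of Enflo, Lindenstrauss and Pisier [10], using a recursion that keeps all rewards bounded. The uniform-norm result uses the Kalton–Roberts theorem [13].

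*Notation.* A bar denotes the average over agents. For a distribution $\mu$ on states, $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ refer to $L^2(\mu)$. The operators $\operatorname{mean}$, $\operatorname{Cov}$ and $\operatorname{Var}$ refer to a uniformly random state. The symbol $\tilde\Theta$ hides logarithmic factors.

## II. Problem Formulation

### A. System model and policy structure

There are $N$ agents on a connected undirected graph, whose Laplacian $\mathbf L$ has largest eigenvalue $\lambda_u$. They share a finite Markov decision process with state space $\mathcal S$, discount $\gamma\in(0,1)$, and a strictly positive initial distribution $\xi$. Agent $i$ has a private reward $r_i$. The joint policy $\pi_\omega$ has score $\psi_\omega=\nabla_\omega\ln\pi_\omega$.

**Assumption 1.** For all arguments, $|r_i|\le1$, $\|\psi_\omega\|\le C_\psi$ and $\|\nabla_\omega\psi_\omega\|\le C_H$.

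Under $\pi_\omega$, let $P_\omega$ be the state transition matrix, $r_i^\omega$ the expected reward, and $V_i^\omega$ the infinite-horizon value function. The objective is $J(\omega)=(1-\gamma)\,\mathbb E_{s\sim\xi}\bar V^\omega(s)$.

We sample states from the discounted visitation distribution $\mu_\omega=(1-\gamma)\xi(I-\gamma P_\omega)^{-1}$, and drop $\omega$ when it is fixed. Since $\gamma\mu P\le\mu$, Jensen's inequality gives
$$\|\gamma Pf\|_\mu\le\sqrt\gamma\,\|f\|_\mu. \tag{1}$$
We write $\Gamma=(1-\sqrt\gamma)^{-1}$.

### B. Private critics

A *private critic rule* for agent $i$ maps the dynamics, the reward $r_i$ and the current policy to a function $f_i$ on $\mathcal S$. It may be randomized, with integrable output, and may use unlimited samples and computation. Different agents may use different rules. As in TD learning, a rule sees neither the other rewards nor the score $\psi_\omega$.

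The expected actor direction of agent $i$ is
$$g_i(\omega)=\mathbb E\big[(r_i(s,a)+\gamma f_i(s')-f_i(s))\,\psi_\omega(a|s)\big], \tag{2}$$
where $s\sim\mu_\omega$, $a\sim\pi_\omega(\cdot|s)$, and $s'$ is the next state. By the policy gradient theorem, $\bar g-\nabla J=\gamma\,\mathbb E[(\bar f-\bar V)(s')\psi_\omega]$. Using $\gamma\mu P\le\mu$ again,
$$\|\bar g(\omega)-\nabla J(\omega)\|\le C_\psi\|\mathbb E\bar f-\bar V\|_\mu. \tag{3}$$
We call $\omega$ an *equilibrium* if $\bar g(\omega)=0$.

## III. Algorithm Design

### A. Nonlinear approximation of the team value

Let $\mathcal D$ be a nonempty compact set of functions $\mathcal S\to[-1,1]$, called the base class. Its elements may be single neurons or entire deep networks. The *weight* of a function is
$$\|f\|_{\mathcal D}=\inf\Big\{\sum_l|c_l| : f=\sum_lc_lh_l,\ h_l\in\mathcal D\Big\}.$$
A combination of $m$ elements of $\mathcal D$ has *width* $m$. Our only measure of approximation quality is
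$$\varsigma=\sup_\omega\ \min_{\|v\|_{\mathcal D}\le\Gamma}\|\bar V^\omega-v\|_{\mu_\omega}.$$
The individual $V_i^\omega$ need not be approximable.

### B. Proposed algorithm

Fix an integer $M\ge1$ and a budget $W\ge\Gamma2^M/M$. Set $\lambda_j=\Gamma2^{-j}$ and
$$\operatorname{prox}_\lambda(x)=\arg\min_f\Big\{\tfrac12\|x-f\|_\mu^2+\lambda\|f\|_{\mathcal D}\Big\},\qquad \Lambda(x)=\frac1M\sum_{j=1}^M\operatorname{prox}_{\lambda_j}(x).$$

**Algorithm 1 (multiscale private critic of agent $i$).**

1. Compute the fixed point $f_i=\Lambda(r_i^\omega+\gamma P_\omega f_i)$.
2. Write $f_i=W\,\mathbb E[h]$ for a random $h\in\pm\mathcal D$.
3. Draw independent copies $h_1,\dots,h_m$ and return $\hat f_i=\frac Wm\sum_lh_l$.

Appendix A shows that the map in step 1 is a contraction and that step 2 is possible.

The actor is that of [1]. Start from $\omega_0^i=\omega_0$ and $z_{ij,0}=\rho\omega_0$. In round $k$, agent $i$ sets $\phi^i_{k,0}=\omega^i_k$, takes $\tau$ local steps, and communicates once with its neighbors $\mathcal N_i$:
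$$\begin{aligned}
\phi^i_{k,t+1}&=\phi^i_{k,t}+\alpha\,\hat g_i(\phi^i_{k,t})-\beta\Big(\rho|\mathcal N_i|\omega^i_k-\sum_{j\in\mathcal N_i}z_{ij,k}\Big),\\
\omega^i_{k+1}&=\phi^i_{k,\tau},\qquad z_{ij,k+1}=\tfrac12(z_{ij,k}-z_{ji,k})+\rho\,\omega^j_{k+1}.
\end{aligned} \tag{4}$$
Here $\hat g_i$ is a sample average of the integrand in (2), using a fresh critic $\hat f_i$ and a fresh batch of any size.

Every equilibrium is a fixed point of the noise-free form of (4). Indeed, take $z_{ij}=\rho\omega+A_{ij}$, with $A$ antisymmetric and $\beta\sum_jA_{ij}=-\alpha g_i(\omega)$. This system is solvable on a connected graph because $\bar g(\omega)=0$.

## IV. Convergence Analysis and Discussion

**Theorem 1.** *Let Assumption 1 hold and put $\epsilon_M=2\Gamma\varsigma+3\Gamma^2/M$. For every $N$, $\mathcal D$ and $\omega$, Algorithm 1 satisfies*
$$\|\bar f-\bar V\|_\mu\le\epsilon_M,\qquad \Big(\mathbb E\Big\|\frac1N\sum_i\hat f_i-\bar V\Big\|_\mu^2\Big)^{1/2}\le\epsilon_M+\frac W{\sqrt{Nm}}. \tag{5}$$
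*If $\beta\tau\rho\lambda_u\in(0,2)$ is fixed and $\alpha\tau=K^{-1/2}$, then (4) satisfies*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla J(\bar\omega_k)\|^2\le C_\psi^2\epsilon_M^2+O(K^{-1/2}), \tag{6}$$
*where the hidden constant does not depend on $K$ or $\tau$.*

*Proof.* See Appendices A and B. ∎

For the lower bounds, take $\mathcal S=\{0,1\}^p$ and $n=2^p$. Let $\mathcal D$ consist of the parities $\chi_w(s)=\cos(\pi w^\top s)$, $w\in\{0,1\}^p$. Each is a single neuron with a smooth activation. We measure the size of an arbitrary critic class $\mathcal F$ by
$$\operatorname{Rad}(\mathcal F)=\mathbb E_X\sup_{f\in\mathcal F}\operatorname{Cov}(X,f),\qquad X\text{ uniform on }\{\pm1\}^{\mathcal S}.$$

**Theorem 2.** *Let $N\ge3$ and $p\ge2$, and fix any private critic rules, with values in classes $\mathcal F_i$. Each conclusion below holds on some instance with $C_\psi=C_H=4$ and $\varsigma=0$, in which every $\bar V^\omega$ is a constant plus a multiple of one parity.*

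*(a) If all $\operatorname{Rad}(\mathcal F_i)\le1/8$, there is an equilibrium with $\|\nabla J\|\ge\gamma/(500p)$.*

*(b) Under the same hypothesis, $\|\mathbb E\bar f-\bar V\|_\infty\ge10^{-5}$ at some policy.*

*(c) If all critics have width at most $m$, with unrestricted weights, and $n\ge4(Nm+1)(1+\ln 2n)$, then $(\mathbb E\|\bar f-\bar V\|_\mu^2)^{1/2}\ge1/(500p)$ at some policy.*

*Proof.* See Appendices C and D. ∎

For fixed $\gamma$, define the *optimal error floor*
$$\mathcal E_N(W)=\inf_{\text{rules}}\ \sup_{\text{instances}}\ \sup_{\text{equilibria }\omega}\|\nabla J(\omega)\|.$$
The rules know $\mathcal D$ and must return critics of weight at most $W$. The instances range over all state spaces and base classes, subject to $\varsigma=0$ and Assumption 1 with $C_\psi=C_H=4$. The case $N=1$ is that of a shared critic trained on $\bar r$.

**Theorem 3.** *There are $c,C>0$, depending only on $\gamma$, such that for all $W\ge2\Gamma$,*
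$$\mathcal E_1(W)=0,\qquad \frac c{\sqrt W\,(\log W)^{3/4}}\le\mathcal E_2(W)\le\frac C{\sqrt W},$$
$$\frac c{\log W}\le\mathcal E_N(W)\le\frac C{\log W}\quad\text{for every }N\ge3.$$

*Proof.* See Appendix E. ∎

### A. Discussion

*Width.* Let $\varsigma=0$ and $Nm\ge4$. Taking $M=\lfloor\frac12\log_2(Nm)\rfloor$ and $W=\Gamma2^M/M$ in (5) gives error $O(1/\log(Nm))$. Theorem 2(c), with $p=O(\log(Nm))$, matches this. Hence, for $N\ge3$, value accuracy $\delta$ requires total width $\exp(\Theta(1/\delta))$ in the worst case. A shared critic of weight $\Gamma$ needs only width $O(\delta^{-2})$, by the sampling in step 3.

*Deep networks.* Theorem 2(a) does not depend on the architecture. Suppose a network has $d_\theta$ parameters in a ball of radius $\tilde\theta$, is $L$-Lipschitz in them, and has outputs bounded by $R$. A covering at scale $1/16$ gives
$$\operatorname{Rad}(\mathcal F)\le\tfrac1{16}+R\sqrt{2d_\theta\ln(1+32L\tilde\theta)/n}.$$
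For the networks of [1] at fixed depth, these quantities are polynomial in the width, $\tilde\theta$ and $p$. However such critics are trained, their worst-case floor is therefore at least of order $1/\log(\text{width}+\tilde\theta)$.

*Scope.* We solve the critic problems exactly, because our subject is the error that survives unlimited training. Computing $\operatorname{prox}_\lambda$ is a convex problem, but it can be hard for neural base classes [7]. Theorem 2(a) exhibits a bad equilibrium and does not assert that it is attracting. The lower bounds do not cover critics built from the score, such as compatible features [14], or critics that use the history of past policies.

## V. Illustrative Example

The following family of instances is also used in the lower bounds. Let $\mathcal S=\{0,1\}^p$, with $\xi$ uniform and $\mathcal D$ the parities. Agent 1 chooses a pair $(s^+,b)\in\mathcal S\times\{\pm1\}$, and the next state is $s^+$. The other agents have one action each.

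Given a *profile* $x_1,\dots,x_N\in[-1,1]^{\mathcal S}$, a sign function $X$, and $c_1,c_2\in[-1,1]$, set
$$r_i=\tfrac12\big(x_i(s)+b\big),\qquad \pi_\omega(s^+,b\,|\,s)\propto\exp\big(\omega[c_1X(s^+)+c_2b]\big),\quad\omega\in\mathbb R. \tag{7}$$
Assumption 1 holds with $C_\psi=C_H=4$. At $\omega=0$, both the policy and $\mu$ are uniform. The parities are then orthonormal, and $\|\cdot\|_{\mathcal D}$ is the $\ell_1$ norm of the Walsh coefficients.

For $q$ a power of 4, let $\vartheta_q=(-1)^{s_1s_2+s_3s_4+\cdots}$ on $\log_2q$ bits. All $q$ of its Walsh coefficients have modulus $q^{-1/2}$. Let $X=(-1)^{s_p}\vartheta_q$, where $s_p$ is one extra bit, so that $X$ has mean zero. Take $N=3$ and the profile $(X/2,X/2,-X)$. At $\omega=0$ the local values are $X/4$, $X/4$ and $-X/2$, and $\bar V=0$.

*Projected TD.* Replace $\Lambda$ by the projection onto the ball of weight $W\ge1$. Choose $q$ so that $w=W/\sqrt q\in(1/8,1/4]$. The critics are $wX$, $wX$ and $-wX$, so the team error exceeds $1/24$. Lemma 3 below then gives an equilibrium with $\|\nabla J\|\ge\gamma/26$, whatever the value of $W$.

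*Multiscale TD.* With $u=\lambda\sqrt q$, the three fits at level $\lambda$ sum to $-\min\{u,(\frac12-u)_+\}X$. Along any dyadic sequence of levels, these coefficients have total modulus at most $1/2$. The team error of Algorithm 1 is thus at most $1/(6M)$, for every $q$. Each level makes a large team error only on functions of its own scale.

## VI. Concluding Remarks

Private nonlinear critics can learn a representable team value even when no agent can represent its own. The required weight is polynomial in the inverse accuracy for two agents and exponential for three or more. It remains open to close the logarithmic gap for two agents and to determine how the floor decreases under a limited exchange of critic information.

## Appendix A. Cancellation of the local errors

Fix $\omega$ and drop the subscript $\mu$. Let $\|u\|_*=\max_{h\in\mathcal D}|\langle u,h\rangle|$, so that $\langle u,f\rangle\le\|u\|_*\|f\|_{\mathcal D}$. We use the following standard facts.

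- The map $\operatorname{prox}_\lambda$ is odd and nonexpansive.
- The residual $R_\lambda=I-\operatorname{prox}_\lambda$ is the projection onto $\{\|u\|_*\le\lambda\}$.
- We have $\langle R_\lambda x,\operatorname{prox}_\lambda x\rangle=\lambda\|\operatorname{prox}_\lambda x\|_{\mathcal D}$.

**Lemma 1.** *For every $x$, $\|\Lambda(x)\|_{\mathcal D}\le\|x\|^2/(M\lambda_M)$. Moreover, if*
$$\|\bar x\|_{\mathcal D}\le\Gamma,\qquad\frac1N\sum_i\|x_i\|^2\le2\Gamma^2, \tag{8}$$
*then $\|\frac1N\sum_i\Lambda(x_i)-\bar x\|\le3\Gamma/M$.*

*Proof.* Let $\nu_j\in[0,\|x\|^2/2]$ be the optimal value of the problem defining $\operatorname{prox}_{\lambda_j}(x)$. Substituting this minimizer into the problem at level $j+1$ gives $\nu_{j+1}\le\nu_j-\frac{\lambda_j}2\|\operatorname{prox}_{\lambda_j}x\|_{\mathcal D}$. Telescoping,
$$\sum_{j=1}^M\lambda_j\|\operatorname{prox}_{\lambda_j}x\|_{\mathcal D}\le\|x\|^2. \tag{9}$$
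This proves the first claim.

For the second, set
$$d_j=\frac1N\sum_i\operatorname{prox}_{\lambda_j}(x_i)-\bar x=-\frac1N\sum_iR_{\lambda_j}x_i.$$
The second expression gives $\|d_j\|_*\le\lambda_j$. The first, with (8), (9) and $\sum_j\lambda_j\le\Gamma$, gives $\sum_j\lambda_j\|d_j\|_{\mathcal D}\le3\Gamma^2$.

For $l\ge j$ we use $\langle d_j,d_l\rangle\le\lambda_l\|d_j\|_{\mathcal D}$. Then
$$\Big\|\sum_jd_j\Big\|^2\le\sum_j\|d_j\|_{\mathcal D}\Big(\lambda_j+2\sum_{l>j}\lambda_l\Big)\le3\sum_j\lambda_j\|d_j\|_{\mathcal D}\le9\Gamma^2.$$
Taking square roots and dividing by $M$ finishes the proof. ∎

**Lemma 2.** *Let $T$ be nonexpansive with $T(0)=0$, and suppose that (8) implies $\|\frac1N\sum_iT(x_i)-\bar x\|\le\epsilon$. Then the equations $f_i=T(y_i)$, $y_i=r_i^\omega+\gamma Pf_i$ have a unique solution. It satisfies $\|y_i\|\le\Gamma$ and $\|\bar f-\bar V\|\le\Gamma(2\varsigma+\epsilon)$.*

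*Proof.* By (1), the equations define a $\sqrt\gamma$-contraction. Also $\|y_i\|\le1+\sqrt\gamma\|y_i\|$, so $\|y_i\|\le\Gamma$.

Choose $v$ with $\|v\|_{\mathcal D}\le\Gamma$ and $\|v-\bar V\|\le\varsigma$, and put $x_i=y_i-\bar y+v$. Then $\bar x=v$ and
$$\frac1N\sum_i\|x_i\|^2=\frac1N\sum_i\|y_i-\bar y\|^2+\|v\|^2\le2\Gamma^2,$$
so (8) holds. The Bellman equation gives $\bar y=\bar V+\gamma P(\bar f-\bar V)$. By nonexpansiveness,
$$\|\bar f-\bar V\|\le\|\bar y-v\|+\epsilon+\varsigma\le\sqrt\gamma\,\|\bar f-\bar V\|+2\varsigma+\epsilon.$$
Rearranging proves the claim. ∎

*Proof of (5).* Lemmas 1 and 2 give the first bound and $\|f_i\|_{\mathcal D}\le\Gamma2^M/M\le W$. The $Nm$ functions $Wh_l$ drawn in step 3 are independent and have norm at most $W$. Their average has mean $\bar f$ and variance at most $W^2/(Nm)$, which gives the second bound. ∎

## Appendix B. Convergence of the actor

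The individual directions $g_i$ may be badly biased, so we cannot invoke the analysis of [1].

*Regularity.* The quantities $\mu_\omega,P_\omega,r_i^\omega,\pi_\omega,\psi_\omega$ and $\nabla J$ are bounded and Lipschitz in $\omega$. Since $\mu_\omega\ge(1-\gamma)\xi$, the norms $\|\cdot\|_{\mu_\omega}$ are uniformly equivalent.

Let $f$ and $f'$ be the values of $\operatorname{prox}_\lambda(x)$ under $\mu$ and $\mu'$. The pointwise products $\mu(x-f)$ and $\mu'(x-f')$ are subgradients of the same convex function. Monotonicity gives
$$\|f-f'\|_\mu\le\|1-\mu'/\mu\|_\infty\,\|x-f'\|_\mu,$$
and $\|x-f'\|_{\mu'}\le\|x\|_{\mu'}$. Thus the contraction in step 1 is Lipschitz in $\omega$ on bounded sets of functions. Its fixed point, and hence $g_i$, is Lipschitz in $\omega$.

*Deviation from the average.* Let $\eta=\alpha\tau$, and stack the $\omega_k^i$ into $\Omega_k$. By (4), $z_{ij,k}-z_{ji,k}=\rho\sum_{l\le k}(\omega^j_l-\omega^i_l)$. Therefore
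$$\Omega_{k+1}=\Omega_k-\beta\tau\rho\,\mathbf L\Big(\Omega_k+\tfrac12\sum_{l<k}\Omega_l\Big)+O(\eta),$$
because $\|\hat g_i\|\le C_\psi(1+2W)$.

Consider an eigenspace of $\beta\tau\rho\mathbf L$ with eigenvalue $c\in(0,2)$. There the pair $(\Omega_k,\sum_{l<k}\Omega_l)$ starts at zero and evolves, with input $O(\eta)$, by the matrix
$$\begin{pmatrix}1-c&-c/2\\1&1\end{pmatrix}.$$
Its eigenvalues have modulus $\sqrt{1-c/2}<1$, so both components remain $O(\eta)$. It follows that $\|\phi^i_{k,t}-\bar\omega_k\|=O(\eta)$, uniformly in $i,k,t$.

*Proof of (6).* The penalty terms sum to zero over the agents. Hence $\bar\omega_{k+1}-\bar\omega_k$ has size $O(\eta)$ and conditional mean $\eta\bar g(\bar\omega_k)+O(\eta^2)$. By (3) and (5),
$$\langle\nabla J,\bar g\rangle\ge\tfrac12\|\nabla J\|^2-\tfrac12C_\psi^2\epsilon_M^2.$$
Smoothness of $J$ now yields
$$\mathbb EJ(\bar\omega_{k+1})\ge\mathbb EJ(\bar\omega_k)+\tfrac\eta2\big(\mathbb E\|\nabla J(\bar\omega_k)\|^2-C_\psi^2\epsilon_M^2\big)-O(\eta^2).$$
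Sum over $k$, and use $|J|\le1$ and $\eta=K^{-1/2}$. ∎

## Appendix C. Reduction to a nearly additive map

We work with the instances (7) at $\omega=0$. There the input to agent $i$'s rule varies only with $x_i$. In particular, it does not depend on $X,c_1,c_2$. Write $f_i(x_i)$ for the output, and set
$$e_i(x)=2\,\mathbb Ef_i(x)-x,\qquad [u]_1=\operatorname{mean}|u-\operatorname{mean}u|.$$
Note that $|\operatorname{Cov}(X,u)|\le[u]_1$ for every sign function $X$, with equality for a suitable one.

**Lemma 3.** *If $\|\bar x\|_{\mathcal D}\le1$, then $\varsigma=0$. If also $[\frac1N\sum_ie_i(x_i)]_1\ge\Delta$, then for some $X,c_1,c_2$ the point $\omega=0$ is an equilibrium with $|J'(0)|\ge\gamma\Delta/(2+2\Delta)$.*

*Proof.* For every $\omega$, $\bar V^\omega$ equals $\bar x/2$ plus a constant of modulus at most $\frac12+\frac\gamma{1-\gamma}$. Constants are multiples of $\chi_0$, so $\|\bar V^\omega\|_{\mathcal D}\le(1-\gamma)^{-1}\le\Gamma$.

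Choose $X$ so that $u=\operatorname{Cov}(X,2\mathbb E\bar f)$ and $u_0=\operatorname{Cov}(X,\bar x)$ differ by at least $\Delta$. The score at zero is $c_1(X(s^+)-\operatorname{mean}X)+c_2b$. Hence
$$\bar g(0)=\tfrac12(c_2+\gamma c_1u),\qquad J'(0)=\tfrac12(c_2+\gamma c_1u_0).$$
Take $c_1=1/\max\{1,|u|\}$ and $c_2=-\gamma c_1u$. Then $\bar g(0)=0$. Since $|u_0|\le1$, we have $|J'(0)|\ge\gamma|u-u_0|/(2+2|u-u_0|)$. ∎

Call a profile *simple* if $\bar x=c\chi_w$ for some $w$ and some $|c|\le1$. For $N\ge3$, fix three disjoint groups of $\lfloor N/3\rfloor\ge N/5$ agents. Let $E_1,E_2,E_3$ be the averages of the maps $e_i$ over these groups, and put
$$F(x)=\tfrac12\big(E_1(x)-E_1(-x)\big).$$

**Lemma 4.** *Let $[\cdot]$ be any seminorm, and suppose $[\frac1N\sum_ie_i(x_i)]\le\Delta$ on all simple profiles. Then $[F(\chi_w)]\le5\Delta$ for all $w$, and*
$$[F(x+y)-F(x)-F(y)]\le20\Delta\quad\text{whenever }x,y,x+y\in[-1,1]^{\mathcal S}. \tag{10}$$

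*Proof.* Give the three groups the inputs $x,y,z$, and give any remaining agents the input zero. For a fixed vector $u_0$ contributed by the latter,
$$\Phi(x,y,z)=E_1(x)+E_2(y)+E_3(z)+u_0$$
satisfies $[\Phi]\le5\Delta$ whenever $x+y+z$ is zero or a signed parity.

The first claim follows from $2F(\chi_w)=\Phi(\chi_w,0,0)-\Phi(-\chi_w,0,0)$. For the second, observe that
$$\begin{aligned}&E_1(x+y)-E_1(x)-E_1(y)+E_1(0)\\&\quad=\Phi(x+y,0,-x-y)-\Phi(x,y,-x-y)+\Phi(0,y,-y)-\Phi(y,0,-y).\end{aligned}$$
Subtract the same identity for $(-x,-y)$ and divide by two. ∎

Let $\mathcal X_j$ be the set of products of an arbitrary sign function of $s_1,\dots,s_j$ and a parity of the remaining bits. Thus $\mathcal X_0$ consists of the signed parities, and $\mathcal X_p$ of all sign functions.

**Lemma 5.** *For $0\le j<p$ there are random sign functions $Y_1,\dots,Y_4$ with the following properties.*

*(i) The function $X=\frac12\sum_kY_k$ is uniform on $\mathcal X_{j+1}$.*

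*(ii) The average of the laws of the $Y_k$ is uniform on $\mathcal X_j$.*

*(iii) For $k\ne l$, the pairs $(Y_k,Y_l)$ and $(Y_k,-Y_l)$ have the same law.*

*(iv) If $F$ satisfies (10), then $[F(X)-\frac12\sum_kF(Y_k)]\le100\Delta$.*

*Proof.* Draw, independently and uniformly, two sign functions $\varphi,\varphi'$ of the first $j$ bits, a parity $\chi$ of the bits after $j+1$, and a sign $\zeta$. With $\sigma=\zeta(-1)^{s_{j+1}}$, put
$$Y_1=\varphi\chi,\quad Y_2=\varphi'\chi,\quad Y_3=\sigma\varphi\chi,\quad Y_4=-\sigma\varphi'\chi.$$
Then $X=\varphi\chi$ where $\sigma=1$, and $X=\varphi'\chi$ where $\sigma=-1$. This gives (i).

The functions $Y_1,Y_2$ are uniform on the half of $\mathcal X_j$ not involving $s_{j+1}$, and $Y_3,Y_4$ are uniform on the other half. This gives (ii).

Multiplying $\varphi,\varphi',\zeta$ by signs $t_1,t_2,t_3$ preserves their law and multiplies the $Y_k$ by $t_1,t_2,t_1t_3,t_2t_3$. Any two of these four signs can be prescribed, which gives (iii).

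For (iv), write $X=\frac12(Y_1+Y_2)+\frac12(Y_3+Y_4)$. Three uses of (10) replace $F(X)$ by $\sum_kF(Y_k/2)$, at cost $60\Delta$. Replacing each $F(Y_k/2)$ by $F(Y_k)/2$ costs another $10\Delta$. All arguments stay in $[-1,1]^{\mathcal S}$. ∎

## Appendix D. Lower bounds for three or more agents

*Proof of Theorem 2(a).* Let $a_j=\mathbb E\operatorname{Cov}(X,F(X))$ for $X$ uniform on $\mathcal X_j$. The function $F(X)+X$ is an average of terms $\mathbb Ef_i(X)-\mathbb Ef_i(-X)$. On $\mathcal X_p$ we have $\mathbb E\operatorname{Var}X=1-1/n\ge3/4$. The bound on $\operatorname{Rad}(\mathcal F_i)$ therefore gives
$$a_p\le\tfrac18+\tfrac18-\tfrac34=-\tfrac12. \tag{11}$$

Suppose the hypothesis of Lemma 4 held for $[\cdot]_1$ and $\Delta=1/(210p)$. Then $|a_0|\le5\Delta$. By Lemma 5(ii) and (iii),
$$\mathbb E\operatorname{Cov}\Big(\tfrac12\sum_lY_l,\ \tfrac12\sum_kF(Y_k)\Big)=\tfrac14\sum_k\mathbb E\operatorname{Cov}(Y_k,F(Y_k))=a_j.$$
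Parts (i) and (iv) then give $|a_{j+1}-a_j|\le100\Delta$. Thus $|a_p|\le(100p+5)\Delta<1/2$, contradicting (11).

Some simple profile therefore has error greater than $\Delta$. Lemma 3 gives an equilibrium with $|J'(0)|\ge\gamma/(420p+2)\ge\gamma/(500p)$. ∎

*Proof of Theorem 2(b).* We use the Kalton–Roberts theorem [13]: if a real function $\nu$ on an algebra of sets satisfies $|\nu(A\cup B)-\nu(A)-\nu(B)|\le\epsilon$ for all disjoint $A,B$, then $\nu$ is uniformly within $45\epsilon$ of a finitely additive function.

Suppose the hypothesis of Lemma 4 held for $[u]=\|u-\operatorname{mean}u\|_\infty$ and $\Delta=10^{-4}$. Let $G=F-\operatorname{mean}F$. Apply the theorem to $A\mapsto G(1_A)(s)$ for each state $s$. This produces a matrix $H$ with $\|G(1_A)-H1_A\|_\infty\le900\Delta$ for all $A$.

By (10) and oddness, $\|G(X)-HX\|_\infty\le1820\Delta$ for every sign function $X=1_A-1_{A^c}$. On both $\mathcal X_0$ and $\mathcal X_p$ we have $\mathbb E[XX^\top]=I$. Hence $a_0$ and $a_p$ both lie within $1820\Delta$ of $\operatorname{tr}(H)/n$. Since $|a_0|\le5\Delta$, this gives $|a_p|\le3645\Delta<1/2$, contradicting (11).

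Finally, $[\frac1N\sum_ie_i(x_i)]\le4\|\mathbb E\bar f-\bar V\|_\infty$, which proves the claim. ∎

*Proof of Theorem 2(c).* Realize the rules as functions of a random seed that does not depend on the profile. Redefine $e_i(x)=2f_i(x)-x$, and use the Hilbert seminorm $[u]=(\mathbb E\operatorname{Var}u)^{1/2}$. The proofs of Lemmas 4 and 5 apply unchanged.

Suppose the hypothesis of Lemma 4 held with $\Delta=1/(210p)$. Let $b_j^2$ be the mean of $[F(X)]^2$ over $\mathcal X_j$. Since $F$ is odd, Lemma 5(iii) makes the $F(Y_k)$ orthogonal in expectation. Thus $b_0\le5\Delta$ and $b_{j+1}\le b_j+100\Delta$, so $b_p<1/2$.

On the other hand, $F(X)+X$ has at most $Nm$ nonzero Walsh coefficients. By Parseval's identity,
$$\operatorname{Var}F(X)\ge1-(Nm+1)\max_w\langle X,\chi_w\rangle^2.$$
On $\mathcal X_p$, Hoeffding's inequality and a union bound give $\mathbb E\max_w\langle X,\chi_w\rangle^2\le2(1+\ln2n)/n$. Hence $b_p^2\ge1/2$, a contradiction.

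Some simple profile therefore has root-mean-square value error at least $\Delta/2\ge1/(500p)$. ∎

## Appendix E. Main result

We prove Theorem 3.

*One agent.* Apply Lemma 2 with $T$ the projection onto the ball of weight $W$. Then $\epsilon=0$, and (3) gives $\mathcal E_1(W)=0$.

*Three or more agents.* The upper bound follows from (3) and (5), with $M=\lfloor\log_2(W/\Gamma)\rfloor$. For the parities, the ball of weight $W$ has $\operatorname{Rad}\le W\sqrt{2\ln(2n)/n}$. Theorem 2(a) therefore applies with $p=O(\log W)$ and gives the lower bound.

*Two agents, upper bound.* Take $T=\operatorname{prox}_\lambda$ with $\lambda=\Gamma^2/(4W)$. For $\|y\|\le\Gamma$ we have $\lambda\|Ty\|_{\mathcal D}=\langle y-Ty,Ty\rangle\le\Gamma^2/4$, so the budget is respected.

The projection $R_\lambda$ is odd and firmly nonexpansive. Applying it to $x_1$ and $-x_2$ under (8),
$$\|R_\lambda x_1+R_\lambda x_2\|^2\le\langle R_\lambda x_1+R_\lambda x_2,\ 2\bar x\rangle\le4\lambda\Gamma.$$
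Lemma 2 thus holds with $\epsilon=\sqrt{\lambda\Gamma}=O(W^{-1/2})$, and (3) gives the bound.

*Two agents, lower bound.* Let $q\ge4$ be the least power of 4 with $q\ge8Wt$, where $t=\sqrt{8\ln q}$. Then $q\ge64$ and $q=O(W\sqrt{\log W})$. Use (7) with states $s=(s^{(1)},s^{(2)})$, where each block has $\log_2q$ bits. For uniformly random signs $\zeta=(\zeta_l)$, indexed by the $q$ parities of the first block, set
$$U_l=\zeta_l\,\chi_l(s^{(1)})\,\vartheta_q(s^{(2)}),\qquad Z_\zeta=\frac1{t\sqrt q}\sum_lU_l.$$
Each $U_l$ is a sign function of weight $\sqrt q$. All $q^2$ Walsh coefficients of $Z_\zeta$ have modulus $1/(tq)$.

Call $\zeta$ *good* if $\|Z_\zeta\|_\infty\le1$. By Hoeffding's inequality, $\zeta$ fails to be good with probability at most $2qe^{-t^2/2}=2q^{-3}$. Put $G(\zeta)=e_1(Z_\zeta)$ for good $\zeta$, and $G(\zeta)=0$ otherwise. For good $\zeta$,
$$\operatorname{Cov}(Z_\zeta,G(\zeta))\le\frac{2W}{tq}-\frac{1-q^{-2}}{t^2}\le-\frac{3/4-q^{-2}}{t^2}.$$
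Taking expectations gives
$$\frac1q\sum_l\mathbb E\operatorname{Cov}(U_l,G(\zeta))\le-\frac1{2t\sqrt q}. \tag{12}$$

Suppose $[\frac12(e_1(x_1)+e_2(x_2))]_1\le\Delta$ for all profiles with $\|\bar x\|_{\mathcal D}\le1$. Let $\zeta^l$ be $\zeta$ with its $l$-th sign flipped. If both are good, the profiles $(Z_\zeta,-Z_\zeta)$ and $(Z_{\zeta^l},-Z_\zeta)$ have averages of weight at most $1/t$. Hence $[G(\zeta)-G(\zeta^l)]_1\le4\Delta$. In all cases $[G]_1\le2W+1$.

The flip negates $U_l$, so
$$|\mathbb E\operatorname{Cov}(U_l,G(\zeta))|=\tfrac12\big|\mathbb E\operatorname{Cov}(U_l,G(\zeta)-G(\zeta^l))\big|\le2\Delta+\frac{2(2W+1)}{q^3}\le2\Delta+\frac1{4t\sqrt q}.$$
Together with (12), this forces $\Delta\ge1/(8t\sqrt q)$. Some profile with $\|\bar x\|_{\mathcal D}\le1$ therefore has error at least $1/(9t\sqrt q)=\Omega(W^{-1/2}(\log W)^{-3/4})$. Lemma 3 completes the proof. ∎
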